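# Preference Extrapolation: Aligning Language Models to Distributions of Disagreeing Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Preference Optimization recovers an expert's output distribution from comparisons when all labels follow one Bradley–Terry (BT) model. We determine how accurately one can recover the average distribution of a population of different BT experts. Suppose that the experts' reward differences disagree by at most $\Delta$, and that each annotator answers $m$ comparisons. With unlimited data, the worst-case minimax error in total variation is $\tanh(\Delta/4)^m$, up to a factor $m+2$ and factors depending only on $\Delta$. The upper bound holds for every number $M$ of responses, with no bound on the rewards or on the number of expert types. With $M^s$ annotators and large $M$, the exponent $m$ becomes $\min\{m,s\}$. Best-of-$n$ and ranked labels on lists of length $M^{o(1)}$ do not improve the dependence on $s$. These rates are attained by extrapolating a Markov chain whose pair weights are selected through an observable error certificate.

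## 1 Introduction

One goal of alignment is to make a generative model reproduce the distribution of responses that experts would give. If the experts write demonstrations, supervised fine-tuning targets their average distribution, in which each opinion appears in proportion to its support. Comparisons are cheaper than demonstrations, so it is natural to ask whether they can reach the same target.

Sharifnassab et al. (2024) gave a positive answer for a single BT expert. Their method, Soft Preference Optimization (SPO), treats a comparison as a sample from the expert's distribution conditioned on two responses. Its preference loss recovers that distribution under any symmetric weighting of the pairs. They note that the experts may be a group of people with somewhat different preferences, but their theorems require the pooled labels to follow one BT model. A mixture of BT experts generally does not.

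Existing results on unrestricted populations are mostly negative. Pooled comparisons do not identify the distribution of top choices (Kim et al., 2025). Predicting choices among $M$ responses to constant accuracy requires lists of length about $\sqrt M$ (Chierichetti et al., 2024), and $M$ is enormous for a language model.

In this work, we show that the required number of comparisons per annotator is governed by the *disagreement* $\Delta$ among the experts, and we find the exact rate. With $N$ annotators who answer $m$ comparisons each,

$$\text{minimax error}=\tanh(\Delta/4)^{(1+o(1))\,\min\{m,\ \log N/\log M\}}. \tag{1}$$

Here $M\to\infty$ first, and the $o(1)$ vanishes as the minimum grows. Thus $O_\Delta(\log(1/\varepsilon))$ comparisons per annotator determine the population's distribution to error $\varepsilon$, for every $M$. However, any positive disagreement raises the worst-case number of annotators from a fixed polynomial in $M$ to $M^{\Theta_\Delta(\log(1/\varepsilon))}$. When rewards are bounded, we remove the dependence on $M$.

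The method, *Preference Extrapolation* (PE), has two new ingredients. The first uses the freedom that SPO leaves in the pair weights: we prove that one symmetric weighting gives the comparison chains of all experts a common spectral interval of ratio $e^\Delta$. This weighting depends on the unknown population. The second ingredient is an error certificate, computable from $m$ comparisons per annotator, that finds a sufficiently good weighting without loss in the exponent.

## 2 Background

Fix a query and a response space $\mathcal Y$ of size $M$. An expert $u$ has rewards $r_u$, a distribution $\pi_u=\operatorname{Softmax}(r_u)$, and preferences

$$p_u(y\succ y')=\frac{\pi_u(y)}{\pi_u(y)+\pi_u(y')}.$$

From a longer list, the expert chooses an entry with probability proportional to $\pi_u$. Rankings are formed by successive choices, as in the Plackett–Luce model. Lists may contain repeated responses.

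**Populations.** A population is a probability measure on reward vectors, normalized to sum to zero. Its experts are the points of its support. The target is $\bar\pi=\mathbb E_u\pi_u$. For positive distributions, let

$$d_H(\pi,\pi')=\max_y\log\frac{\pi(y)}{\pi'(y)}-\min_y\log\frac{\pi(y)}{\pi'(y)}.$$

A population has *disagreement at most $\Delta$* if $d_H(\pi_u,\pi_v)\le\Delta$ for all experts $u,v$. Equivalently, every difference $r_u(y)-r_u(y')$ varies by at most $\Delta$ across experts. The rewards themselves are unrestricted. We write

$$\kappa=e^\Delta,\qquad \rho=\tanh(\Delta/4),\qquad \|F-G\|_{\rm TV}=\max_{A\subseteq\mathcal Y}|F(A)-G(A)|,$$

and use the last notation also for signed measures.

**Sessions.** In each session, a fresh expert is drawn and answers at most $m$ adaptively chosen comparisons. The answers use independent randomness given the expert. Let $\mathcal R(M,N,m,\Delta)$ be the minimax value of $\mathbb E\|\hat\pi-\bar\pi\|_{\rm TV}$ from $N$ sessions, over populations with disagreement at most $\Delta$. For $N=\infty$, the learner knows the law of every possible session. Equivalently, it knows the population mean of every polynomial of degree at most $m$ in the numbers $p_u(y\succ y')$.

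**Chebyshev polynomials.** Let $T_k$ be the Chebyshev polynomial of degree $k$. For $0<\lambda_-<\lambda_+$, define

$$S(\lambda)=\frac{T_k\big(\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}\big)}{T_k\big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\big)},\qquad \varrho=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}=\tanh\Big(\frac14\log\frac{\lambda_+}{\lambda_-}\Big). \tag{2}$$

Then $S(0)=1$, the roots of $S$ lie in $[\lambda_-,\lambda_+]$, and on this interval $|S|\le 2\varrho^k/(1+\varrho^{2k})<2\varrho^k$.

## 3 PE - Basic

We begin with rewards whose range over $\mathcal Y$ is at most $R$ for every expert. Here we also allow a positive reference policy $\pi_{\rm ref}$ and a softness parameter $\alpha=1/\gamma$, where $\gamma$ is a positive integer. Let

$$\pi_u^\alpha\propto\pi_{\rm ref}\,e^{r_u/\alpha},\qquad \bar\pi^\alpha=\mathbb E_u\pi_u^\alpha.$$

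The policy $\pi_u^\alpha$ is the KL-regularized optimum for expert $u$. For uniform $\pi_{\rm ref}$, it is the minimizer of the SPO preference loss on that expert's labels.

A session starts with a champion $Y_0\sim\pi_{\rm ref}$. In each of $n-1$ rounds, a challenger is drawn from $\pi_{\rm ref}$ and replaces the champion if it wins $\gamma$ comparisons out of $\gamma$. Let $Y_t$ be the champion after round $t$. This chain has stationary distribution $\pi_u^\alpha$, and we extrapolate to that limit from its first steps.

Take $S$ in (2) with $k=n-1$ and $\lambda_\pm=(1+e^{\mp R})^{-\gamma}$. Write $S(1-z)=\sum_tc_tz^t$, and let $\hat F$ be the average of $\sum_tc_t\delta_{Y_t}$ over $N$ sessions. Given a finite policy class $\Pi$, PE-basic returns the $\hat\pi\in\Pi$ that minimizes the largest discrepancy from $\hat F$ on the sets $\{y:\pi(y)>\pi'(y)\}$, for $\pi,\pi'\in\Pi$.

**Theorem 1.** *Let $R>0$, $n\ge1$, $\tau=\tanh(R/(4\alpha))$, and $b_n=\sinh(R/(2\alpha))\,\tau^{n-1}$.*

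1. *For every population with reward range at most $R$, $\|\mathbb E\hat F-\bar\pi^\alpha\|_{\rm TV}\le b_n$.*
2. *With probability at least $1-\delta$,*
$$\|\hat\pi-\bar\pi^\alpha\|_{\rm TV}\le3\min_{\pi\in\Pi}\|\pi-\bar\pi^\alpha\|_{\rm TV}+2b_n+\Big(\frac2{\lambda_-}\Big)^{n-1}\sqrt{\frac{2\log(2|\Pi|^2/\delta)}N}.$$
3. *For some $M$ and uniform $\pi_{\rm ref}$, every learner has worst-case error at least $\frac{e^{-R/(2\alpha)}}{3(n+2)}\tau^{n+1}$. This holds even with unlimited sessions, each revealing the exact rewards of $n$ adaptively chosen responses.*

Appendix A contains the proof. Noisy binary answers therefore achieve the same exponential rate per response as exact rewards. For fixed $R$ and $\alpha$, and $\bar\pi^\alpha\in\Pi$, error $\varepsilon$ requires only $\operatorname{poly}(1/\varepsilon)\log(2|\Pi|/\delta)$ sessions.

## 4 The General PE Algorithm

We now return to the target $\bar\pi$ and allow arbitrary rewards. This is the natural setting for SPO, whose rewards are log-probabilities of entire responses.

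For a symmetric positive weight function $\mu$, define

$$(L_uf)(y)=\sum_{y'}\mu(y,y')\,p_u(y'\succ y)\,\big(f(y)-f(y')\big). \tag{3}$$

We treat distributions as row vectors. As in SPO, the weights do not change an individual expert's fixed point: $\pi_uL_u=0$ for every $\mu$. Since $L_u$ is linear in $p_u$, the mean of any polynomial in $L_u$ of degree at most $m$ is observable. The weights determine the spectrum of $L_u$, and hence how accurately such a polynomial can extract $\pi_u$.

To choose the weights, we first need a pilot policy. Fix a response $y_0$, let $\bar p=\mathbb E_up_u$, and set

$$\nu(y)\propto\bar p(y\succ y_0)\,/\,\bar p(y_0\succ y). \tag{4}$$

This is the minimizer of the unweighted SPO preference loss, with $\alpha=1$, on comparisons against $y_0$. With $K=\kappa^2$, we search over

$$\mathcal W=\Big\{\mu\text{ symmetric}:\ K^{-1}\le\frac{\mu(y,y')}{\nu(y)+\nu(y')}\le K^2\ \text{ for all }y,y'\Big\}.$$

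For $m\ge2$, take $S$ in (2) on $[1,\kappa]$ with $k=\lfloor m/2\rfloor-1$. Define

$$
\begin{aligned}
F(\mu)&=\mathbb E_u\big[\nu S(L_u)^2\big],\\
U(\mu)&=\max_{A\subseteq\mathcal Y}\ \mathbb E_u\operatorname{Var}_\nu\big(S(L_u)\mathbf 1_A\big),\\
V(\mu)&=\mathbb E_u\sum_y\frac{[\nu L_uS(L_u)](y)^2}{\nu(y)}.
\end{aligned}\tag{5}
$$

Every expression inside an expectation has degree at most $2k+2\le m$ in $p_u$, so all three quantities are observable. We show that $K^3\sqrt{U(\mu)V(\mu)}$ bounds the error of $F(\mu)$ for every $\mu\in\mathcal W$. Using the square $S^2$ splits the error into two factors, each of which can be certified within the session length.

> **Algorithm 1: PE**
> 1. Compute the pilot $\nu$ from (4).
> 2. Find $\hat\mu\in\mathcal W$ that minimizes $U(\mu)V(\mu)$.
> 3. Return a probability distribution closest to $F(\hat\mu)$ in total variation.

**Theorem 2.** *Let $\Delta>0$ and $m\ge1$. Then*

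$$\frac{e^{-\Delta/2}}{3(m+2)}\,\rho^{m+1}\ \le\ \mathcal R(M,\infty,m,\Delta)\ \le\ 2e^{10\Delta}\rho^{m-3}.$$

*The upper bound holds for every $M$, and Algorithm 1 attains it for $m\ge2$. The lower bound holds for all sufficiently large $M$.*

Appendix B contains the proof. It follows that the shortest session length that gives error $\varepsilon$ for all $M$ is

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\coth(\Delta/4)}\qquad\text{as }\varepsilon\to0. \tag{6}$$

The learner needs no information about the population other than $\Delta$.

## 5 PE for Finite Datasets and Other Data-Types

With unbounded rewards, one response can have as much probability as all the others together. Comparisons against it are then almost deterministic, and higher moments of the population are visible only through repeated rare outcomes. The next theorem quantifies this cost.

**Theorem 3.** *Fix $\Delta>0$ and positive integers $m,s$, and let $d=\min\{m,s\}$. Then*

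$$\frac{e^{-\Delta/2}}{3(d+2)}\rho^{d+1}\le\liminf_{M\to\infty}\mathcal R(M,M^s,m,\Delta)\le\limsup_{M\to\infty}\mathcal R(M,M^s,m,\Delta)\le2e^{10\Delta}\rho^{d-8}.$$

*Suppose instead that each session may contain any adaptive mixture of comparisons, best-of-$n$ questions and rankings, on lists of total length at most $\ell$, where $2s\le\ell=M^{o(1)}$. Then both bounds hold with $d=s$.*

Appendix C contains the proof. This is the precise form of (1). The smallest exponent $s$ for which $M^s$ annotators give error $\varepsilon$ is again (6), and the richer labels do not change it. In contrast, when $\Delta=0$, the first stage of the proof achieves vanishing error with $M^6$ single-comparison sessions.

## 6 Comparative Analysis: PE Versus SPO

On a dataset whose pairs do not depend on the annotator, the pairwise SPO loss depends on the population only through $\bar p$. The same is true of DPO (Rafailov et al., 2023). Both are therefore learners with $m=1$, however many labels each person supplied. By Theorem 2, their worst-case error for $\bar\pi$ is at least $e^{-\Delta/2}\rho^2/9$, for every weighting and regularizer.

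Longer lists alone do not give the SPO loss an exponential rate. Take two responses and two equally common experts, who give the first response probabilities $1/2$ and $3/4$. Draw lists uniformly from $\mathcal Y^n$. A policy that gives the first response probability $q$ chooses it with probability

$$g_n(q)=\mathbb E\frac{q(1+\xi)}{1+(2q-1)\xi}=q-\frac{2q(1-q)(2q-1)}n+O(n^{-2}),$$

where $\xi$ is the average of $n$ fair signs. The expansion is uniform on $[1/2,3/4]$. The unweighted best-of-$n$ loss with $\alpha=1$ is minimized where $g_n(q)=\frac12g_n(\frac12)+\frac12g_n(\frac34)$. This gives $q=\frac58+\frac3{128n}+O(n^{-2})$, whereas the target is $\frac58$.

Learning the average reward is also insufficient. Its softmax is the normalized geometric mean of the $\pi_u$, which generally differs from $\bar\pi$.

## 7 Related Works

Matching a population's distribution is called distributional pluralism by Sorensen et al. (2024). Siththaranjan et al. (2024) and Shirali et al. (2025) analyze what is lost when heterogeneous labels are pooled. Kim et al. (2025) study proportional alignment from pooled comparisons. Halpern et al. (2024) show that a plurality winner cannot be determined from rankings of proper subsets. Chierichetti et al. (2024) prove that lists of size $\Theta(\sqrt M)$ are necessary and sufficient for constant-error prediction under an arbitrary random utility model. Under bounded disagreement, Theorem 2 replaces this growing list size by a number of binary questions independent of $M$.

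The closest work is that of Aiyer and Shao (2026), who study the number of repeated comparisons needed to rank alternatives by average utility. They use moment matching and the Chebyshev expansion of the logit, in which $\tanh(\beta/4)$ appears for reward differences bounded by $\beta$. An average reward difference involves a single comparison probability, whereas our target involves all responses through each expert's partition function. In Theorems 2 and 3, moreover, reward differences are unbounded and their locations are unknown.

Several of our tools are classical. The chain of Section 3 with $\gamma=1$ is Barker's (1965), and Sanborn and Griffiths (2007) ran such chains on human choices. Negahban et al. (2017) recover a single BT model as a stationary distribution. For Chebyshev acceleration, see Golub and Varga (1961). The squared polynomial in (5) is analogous to the squared residual in Gauss quadrature error formulas (Golub and Meurant, 2010). The selection rule of Section 3 is due to Yatracos (1985), and our lower bounds use the moment-matching method (Lepski et al., 1999). The distance $d_H$ is Hilbert's projective metric. The number $\tanh(\Delta/4)$ is also Birkhoff's (1957) contraction coefficient, although we do not use his theorem.

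## 8 Limitations

This paper determined the exponential rate at which preference data can recover the distribution of a population of experts. The study is theoretical and includes no experiments.

**Limitations of the PE Algorithm:** PE-basic uses explicit coefficients, but we do not know how to perform the weight search of Algorithm 1 efficiently. Both versions assume that repeated answers of one person are conditionally independent, and that answers from one session can be linked.

**Limitations of the Analysis:** The prefactors are not sharp. Disagreement is measured over all experts, so rare outliers count in full. Theorems 2 and 3 concern $\alpha=1$, and the exact rate for other $\alpha$ with unbounded rewards remains open.

# Appendices

## A Proof of Theorem 1

The upper bound places the spectra of all experts in one interval. The lower bound constructs two populations with matching moments. Both lemmas below are used again in the later appendices.

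**Lemma 1.** *Let $\pi,\beta,\nu$ be positive distributions, let $0<\lambda_-<\lambda_+$, and let $(Lf)(y)=\sum_{y'}a(y,y')(f(y)-f(y'))$, where*

$$\pi(y)a(y,y')=\pi(y')a(y',y),\qquad\lambda_-\beta(y')\le a(y,y')\le\lambda_+\beta(y').$$

*Put $h=\nu/\pi$. Then:*

1. *$L$ is self-adjoint on $L^2(\pi)$, $L\mathbf 1=0$, and its eigenvalues on mean-zero functions lie in $[\lambda_-,\lambda_+]$.*
2. *For every polynomial $Q$, the signed measure $\nu Q(L)$ has density $Q(L)h$ with respect to $\pi$. Also, $\|h-1\|_\pi\le\sinh(d_H(\nu,\pi)/2)$.*
3. *For $S$ in (2), $\|\nu S(L)-\pi\|_{\rm TV}\le\sinh(d_H(\nu,\pi)/2)\,\varrho^k$.*

*Proof.* Detailed balance gives self-adjointness, and hence the density formula. Let $f$ be a nonconstant eigenfunction with eigenvalue $\lambda$, attaining its maximum at $y_+$ and its minimum at $y_-$. All terms in $(Lf)(y_+)$ and in $-(Lf)(y_-)$ are nonnegative. Writing $\beta f$ for the mean of $f$ under $\beta$, we get

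$$(Lf)(y_+)\in[\lambda_-,\lambda_+]\cdot\big(f(y_+)-\beta f\big),\qquad-(Lf)(y_-)\in[\lambda_-,\lambda_+]\cdot\big(\beta f-f(y_-)\big).$$

Adding these and dividing by $f(y_+)-f(y_-)$ gives $\lambda\in[\lambda_-,\lambda_+]$.

Let $D=d_H(\nu,\pi)$. The function $h$ has mean one and takes values in some interval $[c,ce^D]$. Its variance is therefore at most $(ce^D-1)(1-c)\le(e^D-1)^2/(4e^D)=\sinh^2(D/2)$.

Finally, $S(0)=1$ implies that $\nu S(L)-\pi$ has total mass zero and density $S(L)(h-1)$. Its total variation is at most $\frac12\|S(L)(h-1)\|_\pi\le\varrho^k\|h-1\|_\pi$. ∎

**Lemma 2.** *For every integer $k\ge1$, there are two laws $P_\pm$ of a variable $z\in[0,1]$ whose moments of order less than $k$ agree, and such that for all $0<\lambda_-<\lambda_+$,*

$$(\mathbb E_+-\mathbb E_-)\frac1{\lambda_-+(\lambda_+-\lambda_-)z}=\frac{2\varrho^k}{\sqrt{\lambda_-\lambda_+}}.$$

*Proof.* Let $z=(1-\cos\theta)/2$, where $\theta\in[0,\pi]$ has density proportional to $1\pm\cos k\theta$. The functional $\mathbb E_+-\mathbb E_-$ extracts the coefficient of $\cos k\theta$ in a cosine series. This coefficient vanishes for polynomials in $z$ of degree less than $k$. The displayed identity follows from the Poisson kernel expansion

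$$\frac{\sqrt{\lambda_-\lambda_+}}{\lambda_-+(\lambda_+-\lambda_-)z}=\frac{1-\varrho^2}{1-2\varrho\cos\theta+\varrho^2}=1+2\sum_{j\ge1}\varrho^j\cos j\theta.\qquad∎$$

**Part 1.** Given $u$, the champion has transition matrix $I-L$, with $a(y,y')=\pi_{\rm ref}(y')p_u(y'\succ y)^\gamma$. These rates satisfy detailed balance for $\pi_u^\alpha$ and lie in $[\lambda_-,\lambda_+]\cdot\pi_{\rm ref}(y')$. We have $\lambda_+/\lambda_-=e^{R/\alpha}$ and $d_H(\pi_{\rm ref},\pi_u^\alpha)\le R/\alpha$. The conditional mean of $\sum_tc_t\delta_{Y_t}$ is $\pi_{\rm ref}S(L)$. Apply Lemma 1 and average over $u$.

**Part 2.** If $\lambda_i\in[\lambda_-,1]$ are the roots of $S$, then $S(1-z)=\prod_i(z-1+\lambda_i)/\lambda_i$. Hence $C:=\sum_t|c_t|\le(2/\lambda_-)^{n-1}$. For a fixed set $A$, the variable $\sum_tc_t\mathbf 1_A(Y_t)$ lies in an interval of length $C$. By Hoeffding's inequality, with probability at least $1-\delta$, the discrepancy between $\hat F$ and $\bar\pi^\alpha$ on all the test sets is at most

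$$\zeta=b_n+C\sqrt{\log(2|\Pi|^2/\delta)/(2N)}.$$

Let $\pi^\circ\in\Pi$ be closest to $\bar\pi^\alpha$, at distance $\varepsilon_0$. Its discrepancy from $\hat F$ is at most $\varepsilon_0+\zeta$, and so is that of $\hat\pi$. The distance between $\hat\pi$ and $\pi^\circ$ is attained on a test set, so it is at most $2(\varepsilon_0+\zeta)$. The triangle inequality completes this part.

**Part 3.** Let $\eta=1/(n+2)$ and $\omega=e^{R/\alpha}$. Take $M$ divisible by $n+2$ and a set $A$ of $\eta M$ responses. Draw $z\sim P_\pm$ from Lemma 2 with $k=n+1$. Responses in $A$ receive reward zero. Every other response independently receives reward $R$ with probability $z$, and zero otherwise.

Reveal these rewards before normalization; they determine all preferences among the responses read. Any event concerning $n$ adaptively chosen rewards has probability polynomial in $z$ of degree at most $n$. The two populations are therefore indistinguishable.

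As $M\to\infty$, the conditional mean of $\pi_u^\alpha(A)$ tends to $\eta/(1+(1-\eta)(\omega-1)z)$. Apply Lemma 2 with $\lambda_-=1$ and $\lambda_+=1+(1-\eta)(\omega-1)\le\omega$. Here $\varrho=(\lambda_+-1)/(1+\sqrt{\lambda_+})^2\ge(1-\eta)\tau$. Since $(1-\eta)^{n+1}\ge1/e$, the limiting gap between the two targets is at least

$$\frac{2\tau^{n+1}}{e(n+2)\sqrt\omega}.$$

Every learner has error at least half the gap on one population. Since $e<3$, the claim holds for large $M$. ∎

## B Proof of Theorem 2

We first show that good weights exist. We then show that the certificate is valid for all weights in $\mathcal W$ and small for good weights. Finite disagreement makes the support of the population compact, so the minima below are attained.

**Lemma 3.** *Fix an expert $v$. There is a symmetric $\mu^*$ such that, for every expert $u$ and all $y,y'$,*

$$\pi_v(y')\le\mu^*(y,y')\,p_u(y'\succ y)\le\kappa\,\pi_v(y').$$

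*Proof.* Let $\underline p=\min_up_u$, taken separately for each ordered pair, and define

$$\mu^*(y,y')=\max\Big\{\frac{\pi_v(y')}{\underline p(y'\succ y)},\ \frac{\pi_v(y)}{\underline p(y\succ y')}\Big\}.$$

Symmetry and the lower bound are immediate. The odds of any two experts on a pair differ by a factor of at most $\kappa$, and so do their probabilities. This gives the upper bound for the first term of the maximum.

For the second term, let $w$ minimize $p_w(y\succ y')$. Then $w$ maximizes $p_w(y'\succ y)$, so

$$\frac{\pi_v(y)\,p_u(y'\succ y)}{\underline p(y\succ y')}\le\pi_v(y)\frac{p_w(y'\succ y)}{p_w(y\succ y')}=\pi_v(y)\frac{\pi_w(y')}{\pi_w(y)}\le\kappa\,\pi_v(y').\qquad∎$$

The next lemma allows any $K\ge\kappa^2$ in the definition of $\mathcal W$.

**Lemma 4.** *Suppose that $d_H(\nu,\pi_u)\le\log K$ for every expert, and let $\mu\in\mathcal W$. Then*

$$\|F(\mu)-\bar\pi\|_{\rm TV}\le K^3\sqrt{U(\mu)V(\mu)}.$$

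*If, in addition, every nonzero eigenvalue $\lambda$ of every $L_u$ satisfies $\lambda\le\sqrt K$ and $|S(\lambda)|\le2\rho^k$, then the right side is at most $K^5\rho^{2k}$.*

*Proof.* Fix $u$ and $A$. Write $\pi=\pi_u$, $L=L_u$, $h=\nu/\pi$ and $g=\mathbf 1_A-\pi(A)$. Let $F_u,U_u,V_u$ be the expressions inside the expectations in (5). The hypothesis gives $K^{-1}\le h\le K$. The rates of $L$ satisfy detailed balance for $\pi$, and

$$a(y,y')=\frac{\mu(y,y')}{\pi(y)+\pi(y')}\,\pi(y')\in[K^{-2},K^3]\cdot\pi(y'). \tag{7}$$

By Lemma 1, the eigenvalues of $L$ on mean-zero functions are at least $K^{-2}$. Self-adjointness and $S(0)=1$ give

$$F_u(A)-\pi(A)=\big\langle S(L)(h-1),\ S(L)g\big\rangle_\pi.$$

The two factors satisfy

$$\|S(L)g\|_\pi^2=\operatorname{Var}_\pi\big(S(L)\mathbf 1_A\big)\le KU_u$$

and

$$\|S(L)(h-1)\|_\pi^2\le K^4\|LS(L)h\|_\pi^2=K^4\sum_y\frac{[\nu LS(L)](y)^2}{\pi(y)}\le K^5V_u.$$

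Thus $|F_u(A)-\pi(A)|\le K^3\sqrt{U_uV_u}$. Averaging over $u$ with the Cauchy–Schwarz inequality proves the first claim.

For the second claim, $\|g\|_\pi^2\le1/4$, and $\|h-1\|_\pi^2\le K/4$ by Lemma 1. Changing measure in the opposite direction gives

$$U_u\le K\|S(L)g\|_\pi^2\le K\rho^{2k},\qquad V_u\le K\|LS(L)(h-1)\|_\pi^2\le K^3\rho^{2k}.\qquad∎$$

**Upper bound.** For $m=1$ the bound exceeds one, so assume $m\ge2$. The pooled odds in (4) lie between the smallest and largest odds of the experts. They are therefore within a factor $\kappa$ of $\pi_u(y)/\pi_u(y_0)$ for every $u$. Hence $d_H(\nu,\pi_u)\le2\Delta=\log K$.

Taking $u=v$ in Lemma 3 shows that $\mu^*(y,y')/(\pi_v(y)+\pi_v(y'))\in[1,\kappa]$. Consequently,

$$K^{-1}\le\frac{\mu^*(y,y')}{\nu(y)+\nu(y')}\le K\kappa, \tag{8}$$

and $\mu^*\in\mathcal W$. By Lemmas 1 and 3, all nonzero eigenvalues under $\mu^*$ lie in $[1,\kappa]$, so both claims of Lemma 4 apply to $\mu^*$. A minimizer $\hat\mu$ exists by compactness, and

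$$\|F(\hat\mu)-\bar\pi\|_{\rm TV}\le K^3\sqrt{U(\mu^*)V(\mu^*)}\le K^5\rho^{2k}\le e^{10\Delta}\rho^{m-3}.$$

The final projection at most doubles the error.

**Lower bound.** We give the construction for any integer $d\ge1$, and put $k=d+1$. An expert has equal rewards on all responses other than $y_0$, and prefers each of them to $y_0$ with probability $t$. Let $t_0$ and $t_1$ have odds $k/M$ and $k\kappa/M$. Set $t=t_0+(t_1-t_0)z$, with $z\sim P_\pm$ from Lemma 2. Both populations have disagreement $\Delta$, and their first $d$ moments of $t$ agree.

Uniformly in $z$, as $M\to\infty$,

$$\pi_u(y_0)=\frac1{1+(M-1)t/(1-t)}\longrightarrow\frac1{1+k+k(\kappa-1)z}.$$

For $\lambda_-=1+k$ and $\lambda_+=1+k\kappa$, we have $\sqrt{\lambda_-\lambda_+}\le(k+1)\sqrt\kappa$ and

$$\varrho=\frac{k(\kappa-1)}{(\sqrt{1+k}+\sqrt{1+k\kappa})^2}\ge\frac k{k+1}\,\rho.$$

Lemma 2 now gives

$$\lim_{M\to\infty}\big(\bar\pi_+(y_0)-\bar\pi_-(y_0)\big)\ge\frac{2\rho^{d+1}}{e(d+2)\sqrt\kappa}. \tag{9}$$

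Every comparison has outcome probabilities $t$, $1-t$ or $1/2$. The law of an adaptive session is therefore polynomial in $t$ of degree at most $m$. For $d=m$, the two populations are indistinguishable, and every learner has error at least half their gap on one of them. ∎

## C Proof of Theorem 3

For the upper bound, we estimate (5) by random walks whose variance grows by only one factor of $M$ per comparison. For the lower bound, we show that the first unmatched moment in Appendix B is too small to detect. Implied constants may depend on the fixed parameters, but not on $M$ or the population.

### C.1 Upper bound

The bound is trivial for $d\le8$. Otherwise put $j=d-5$, and take $S$ on $[1,\kappa]$ with $k=\lfloor j/2\rfloor-1$. We have at least $M^{j+5}$ sessions and will use at most $j$ comparisons in each. Fix $\eta>0$ so small that $|S|\le2\rho^k$ on $[1,(1+\eta)\kappa]$, and set $K=(1+\eta)^2\kappa^2$.

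**Stage 1: the pilot.** Use $M^4$ sessions per pair to estimate $\bar p$ by $\hat p$, with $\hat p(y\succ y)=1/2$. By Hoeffding's inequality, all errors are at most $M^{-3/2}$ with probability $1-o(1)$. Condition on such an outcome.

Choose $y_0$ to maximize $\min_y\hat p(y_0\succ y)$. The mode of any one expert has $\bar p$ at least $1/(1+\kappa)$ against every response. Hence $\bar p(y_0\succ y)\ge1/(3\kappa)$ for all $y$, when $M$ is large. Retain the responses

$$\mathcal Y'=\{y:\hat p(y\succ y_0)\ge M^{-5/4}\}.$$

A discarded response has $\pi_u(y)\le\kappa\,\bar p(y\succ y_0)/\bar p(y_0\succ y)=O(M^{-5/4})$ for every $u$. Conditioning each expert on $\mathcal Y'$ thus changes the target by $o(1)$. It preserves the retained comparison probabilities and does not increase disagreement. We work with these conditioned experts from now on.

Define $\nu$ on $\mathcal Y'$ by (4), with $\hat p$ in place of $\bar p$. The estimated odds have relative error $o(1)$, so $d_H(\nu,\pi_u)\le\log K$ for large $M$. These odds lie between $M^{-5/4}$ and $O(1)$, so $1/\nu(y)=O(M^{9/4})$.

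**A finite set of weights.** Let $\mathcal W_0\subset\mathcal W$ consist of the weights for which every ratio $\mu(y,y')/(\nu(y)+\nu(y'))$ has the form $K^{-1}(1+\eta)^i$, with $i$ an integer. Then $\log|\mathcal W_0|=O(M^2)$.

By (8), rounding $\mu^*$ upward gives an element of $\mathcal W_0$. By Lemmas 1 and 3, its nonzero eigenvalues lie in $[1,(1+\eta)\kappa]=[1,\sqrt K]$. Lemma 4 therefore gives

$$\min_{\mu\in\mathcal W_0}K^3\sqrt{U(\mu)V(\mu)}\le K^5\rho^{2k}. \tag{10}$$

**Stage 2: the walks.** Start at $Y_0\sim\nu$. At state $y$, draw $y'$ with probability

$$q(y,y')=\frac{\nu(y)+\nu(y')}{|\mathcal Y'|\,\nu(y)+1}.$$

Ask for one comparison, and let $B$ indicate that $y'$ wins. Draw an independent fair sign $\xi$. Stay at $y$ if $\xi=1$, and move to $y'$ otherwise. Give this step the weight

$$W=2\xi B\,\mu(y,y')/q(y,y').$$

The collected data do not depend on $\mu$. Given $u$ and $y$, the mean of $W$ times $f(\text{next state})$ is $(L_uf)(y)$. Thus $Z_t=W_1\cdots W_t$ satisfies

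$$\mathbb E[Z_tf(Y_t)\mid u,Y_0]=(L_u^tf)(Y_0),\qquad|Z_t|\le\big(2K^2(M+1)\big)^t. \tag{11}$$

Replacing $W$ by $|W|$ gives the kernel $a(y,y')+\mathbf 1\{y=y'\}\sum_za(y,z)$. By detailed balance and (7), this kernel maps $\pi_u$ to a measure bounded by $2K^3\pi_u$. Since $\nu\le K\pi_u$,

$$\mathbb E\big[|Z_t|\,\mathbf 1\{Y_t=y\}\mid u\big]\le K(2K^3)^t\,\pi_u(y). \tag{12}$$

Expand the polynomials in (5). For fixed $\mu$ and $A$, we must estimate the means of $O(1)$ terms, of the following forms. A prime denotes a second walk run with the same expert.

| Term | Unbiased estimator | Starting points |
|---|---|---|
| $\nu L_u^t\mathbf 1_A$ | $Z_t\mathbf 1_A(Y_t)$ | one walk |
| $\nu\big((L_u^i\mathbf 1_A)(L_u^t\mathbf 1_A)\big)$ | $Z_iZ'_t\mathbf 1_A(Y_i)\mathbf 1_A(Y'_t)$ | shared |
| $(\nu L_u^i\mathbf 1_A)(\nu L_u^t\mathbf 1_A)$ | $Z_iZ'_t\mathbf 1_A(Y_i)\mathbf 1_A(Y'_t)$ | independent |
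| $\sum_y[\nu L_u^i](y)\,[\nu L_u^t](y)/\nu(y)$ | $Z_iZ'_t\mathbf 1\{Y_i=Y'_t\}/\nu(Y_i)$ | independent |

Each estimator uses at most $2k+2\le j$ comparisons. By (11), its absolute value is $O(M^{j+9/4})$. By (12), its expected absolute value is $O(1)$. For the second row, we use instead the conditional bound $\mathbb E[|W|\mid u,y]\le2K^3$, and for the last row we also use $\sum_y\pi_u(y)^2/\nu(y)\le K$. Every variance is therefore $O(M^{j+9/4})$.

Split the remaining sessions equally among the terms. By Bernstein's inequality, an empirical mean has error greater than $M^{-1/4}$ with probability at most

$$2\exp\big(-c\,M^{j+5}M^{-1/2}/M^{j+9/4}\big)=2\exp(-cM^{9/4}),$$

for some constant $c>0$. There are only $\exp(O(M^2))$ pairs $(\mu,A)$. Hence, with probability $1-o(1)$, we estimate $F$, $U$ and $V$ to error $o(1)$ uniformly on $\mathcal W_0$. The bounds on expected absolute values also give $U,V=O(1)$, so their product is estimated to error $o(1)$.

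Run Algorithm 1 on $\mathcal W_0$ with these estimates. By Lemma 4 and (10), its expected error is at most $2K^5\rho^{2k}+o(1)$. Since $2k\ge d-8$, letting $\eta\to0$ proves the upper bound. With the richer labels, $\ell\ge2s$ permits $s$ comparisons, so the same procedure applies with $d=s$.

### C.2 Lower bound

Use the two populations in (9). For pairwise sessions with $d=m$, they are indistinguishable and the claim follows. It remains to treat $d=s$. We allow all three data types with total list length $\ell=M^{o(1)}$, which includes pairwise sessions by taking $\ell=2m$.

Fix the learner's randomness and the outcomes of earlier sessions. A session consists of at most $\ell$ successive choices, each from at most $\ell$ entries. Write $o=t/(1-t)$. In a list with $i\ge1$ copies of $y_0$ and $i'$ other entries, each entry has probability $1/(i+i'o)$ or $o/(i+i'o)$. In a list without $y_0$, the choice is uniform.

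For complex $|t|\le1/(8\ell^2)$, we have $|o|\le1/(7\ell^2)$. The probabilities of one choice are then analytic in $t$, and their absolute values sum to at most

$$\frac{1+\ell|o|}{1-\ell|o|}\le1+\frac1{3\ell}.$$

Summing over the decision tree, the probability of any session event is analytic on this disc and bounded by $e^{1/3}<2$. By Cauchy's estimate, its coefficient of $t^i$ has absolute value at most $2(8\ell^2)^i$.

The first $s$ moments of $t$ agree, and $0\le t\le t_1=O(1/M)$. The two session laws therefore differ in total variation by at most

$$2\sum_{i>s}(8\ell^2t_1)^i=M^{-s-1+o(1)}.$$

This bound is uniform over the learner's past. Coupling the $M^s$ sessions successively shows that the laws of the complete datasets differ by $o(1)$. Every learner thus has expected error at least $\frac12-o(1)$ times the gap (9) on one of the two populations. ∎
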